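# LIMITS OF SEQUENTIAL EXACT RELAXATION IN SWITCHING CONTROL FOR THE HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study terminal tracking for the heat equation with a continuous-or-off control and a cost $\beta$ per switch. Bock de Barillas, Hante and Hintermüller showed that the linearized problem with an $L^1$ penalty is solved by thresholding its relaxation, and proposed to iterate this step. We determine the accuracy of such descent methods in the worst case over targets, reference controls and starting points. In each iteration we allow any nonnegative, convex, lower semicontinuous penalty that vanishes at the iterate and preserves thresholding. For small $\beta$ we construct instances with optimal value $O(\beta^{2/3})$ and a point with cost of order $\sqrt\beta$ that none of these methods can leave. This order is sharp: a randomly shifted weight in the penalty gives an expected global error $O(\sqrt\beta+1/k)$ after $k$ convex subproblems. We find the exact asymptotic constant of the barrier for methods whose subproblems majorize the objective, and for the whole class in the case of pure on/off control. For majorizing methods with a positive acceptance ratio, the term $1/k$ is optimal as well. With the original constant weight, the error need not tend to zero with $\beta$.

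**Mathematics Subject Classification.** 35K05, 49M41, 90C11, 90C60.

**Keywords and phrases:** Heat equation, switching control, exact relaxation, total variation, lower bounds.

## Introduction

Heaters, pumps and compressors are either off or run within an operating range, and every start causes wear. Their operation is therefore modeled by a continuous control, a binary switch and a total variation (TV) term that charges each switching. For the resulting mixed-integer problems with partial differential equations, one would like methods that keep the switch binary and still solve only continuous subproblems.

One established approach relaxes the problem once and rounds the solution, at the price of frequent switching [1]. Leyffer and Manns [2] instead keep the TV term and solve linear integer trust-region subproblems. Marko and Wachsmuth [3, 4] treat these subproblems by dynamic programming, and Baraldi *et al.* [5] restrict them to random patches. The convergence results for these trust-region methods concern stationarity rather than the gap to the global optimum. In imaging, binary problems with a linear term and TV regularization are solved by thresholding a convex relaxation [6, 7]. Bock de Barillas, Hante and Hintermüller [8] transfer this to continuous-or-off control of the heat equation. They prove that thresholding is exact after linearization and addition of an $L^1$ penalty. They also sketch a sequential relaxation algorithm and leave its convergence open.

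We ask what can be achieved if the penalty in [8] is replaced by *any* convex penalty that preserves thresholding, with only descent steps accepted. The penalty may be chosen anew in each iteration, with full knowledge of the problem. Our main result, Theorem 3.3, is that all these methods have common traps. As the switching cost $\beta$ tends to zero, the largest error of a trap, over all targets and reference controls, lies asymptotically between $(A+D)\sqrt\beta$ and $2A\sqrt\beta$. The constants $0\le D<A$ are given in (1.3). The lower value is exact for pure on/off control. The upper value is exact if the subproblems are required to majorize the objective. For majorizing methods with a positive acceptance ratio, the best worst-case error after $k$ iterations has order $\sqrt\beta+1/k$. We are not aware of earlier sharp global error bounds for these methods.

The reason for the barrier is that thresholding forces the penalty to charge switching on and switching off separately, although their effects on the state can nearly cancel. This rests on the link between convexity, coarea formulas and submodularity, due to Lovász [9] and developed in function spaces in [10]. For set functions, points that are optimal among their subsets and supersets are studied in [11, 12]. The weight in our upper bound is a continuous form of the permutation bounds used in [12] and resembles the distance weight of [13]. The recursion in its analysis is that of Frank and Wolfe [14].

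Section 1 introduces the problem and the class of methods. Section 2 proves the upper bounds. Section 3 contains the lower bounds and an example for the algorithm of [8]. Section 4 discusses the scope of the results.

## 1. Problem formulation and preliminary results

We consider the problem of [8],

$$\min\ H(u,v)=\frac12\|y(T)-y_d\|^2+\frac\alpha2\int_0^T v\,|u-u_{\rm ref}|^2\,dt+\beta\,\mathrm{TV}(v)\tag{1.1a}$$

$$\text{s.t. }\ \partial_ty-a\Delta y=v(t)u(t)\chi_\omega\ \text{ in }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\tag{1.1b}$$

$$z=(u,v)\in\Theta:=L^\infty(0,T;U)\times \mathrm{BV}(0,T;\{0,1\}).\tag{1.1c}$$

Here $\Omega\subset\mathbb R^n$ is a bounded domain, $\omega\subset\Omega$ has positive measure, $y_0\in L^2(\Omega)$ and $a,\alpha,\beta,u_b>0$. The set $U\subset[0,u_b]$ is compact and contains $u_b$. In [8], $U=\{0\}\cup[u_a,u_b]$, while $U=\{u_b\}$ describes pure on/off control. We use the following conventions.

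1. The *data* are $y_d\in L^2(\Omega)$ and $u_{\rm ref}\in L^\infty(0,T)$. Everything in (1.1) except the data and $\beta$ is fixed. We put $H^*=\inf_\Theta H$ and do not need this value to be attained.
2. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Integrals without limits are over $(0,T)$.
3. We set $\mathcal V=L^2(0,T;[0,1])$, and $v_\xi=\chi_{\{v>\xi\}}$ for $v\in\mathcal V$ and $\xi\in(0,1)$. Then $v=\int_0^1v_\xi\,d\xi$, and $\mathrm{TV}(v)=\int_0^1\mathrm{TV}(v_\xi)\,d\xi$ by the coarea formula.
4. A *binary control* is an element of $\mathrm{BV}(0,T;\{0,1\})$. Its total variation is its number of jumps in $(0,T)$. Two binary controls $v,\bar v$ are *comparable* if $v\le\bar v$ or $v\ge\bar v$.

Let $S$ be the Dirichlet heat semigroup. Then $y(T)=S(T)y_0+K(uv)$, where

$$Kw=\int w(t)\,b(t)\,dt,\qquad b(t)=S(T-t)\chi_\omega .$$

**Lemma 1.1.** *Let $\kappa=\|S(T)\chi_\omega\|^2>0$. Then $(b(s),b(t))\ge\kappa$ for all $s,t\in[0,T]$. In particular, bounded functions $w_1,w_2\ge0$ satisfy*

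$$\|K(w_1+w_2)\|^2\ge\|Kw_1\|^2+\|Kw_2\|^2,\qquad \|Kw_1\|^2\ge\kappa\Big(\int w_1\Big)^2.\tag{1.2}$$

*Moreover, $\|Kw\|\le|\omega|^{1/2}\max_t|\int_t^Tw|$ for all $w\in L^\infty(0,T)$.*

*Proof.* Let $\nu_j>0$ be the Dirichlet eigenvalues of $-a\Delta$, and let $c_j$ be the coefficients of $\chi_\omega$ in an orthonormal eigenbasis. Then $(b(s),b(t))=\sum_jc_j^2e^{-\nu_j(2T-s-t)}\ge\kappa$, which gives (1.2). With $W(t)=\int_t^Tw$, the $j$-th coefficient of $Kw$ is

$$c_j\Big(e^{-\nu_jT}W(0)+\int\nu_je^{-\nu_j(T-t)}W(t)\,dt\Big).$$

Its modulus is at most $|c_j|\max|W|$. □

Our results involve the function $\sigma(t)=u_b\|b(t)\|$ and the constants

$$A=\int\sigma,\qquad D=\sup_{\|f\|_{L^\infty}\le1,\ Kf=0}\int\sigma f=\inf_{\psi\in L^2(\Omega)}\|\sigma-(\psi,b(\cdot))\|_{L^1}.\tag{1.3}$$

The two expressions for $D$ agree by the Hahn–Banach theorem. The choice $\psi=u_bb(0)/\|b(0)\|$ gives $0<(\psi,b(t))\le\sigma(t)$, so $0\le D<A$. If $K$ is injective, then $D=0$.

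Let $z^k=(u^k,v^k)\in\Theta$ have the state $y^k$. Linearizing the tracking term at $y^k$ gives

$$J_k(z)=H(z)-\tfrac12\|K(uv-u^kv^k)\|^2=\text{const}+\int G_k(t,u(t))\,v(t)\,dt+\beta\,\mathrm{TV}(v),\tag{1.4}$$

where

$$G_k(t,s)=p_k(t)s+\tfrac\alpha2|s-u_{\rm ref}(t)|^2,\qquad p_k(t)=(y^k(T)-y_d,b(t)).$$

Thus $J_k\le H$, with equality at $z^k$.

**Definition 1.2.** A *penalty* at a binary control $\bar v$ is a convex, lower semicontinuous function $P:\mathcal V\to[0,\infty]$ with $P(\bar v)=0$. It is *threshold-exact* if, for every $g\in L^2(0,T)$ and every minimizer $v$ of

$$\min_{v\in\mathcal V}\ \int gv+\beta\,\mathrm{TV}(v)+P(v),\tag{1.5}$$

the function $v_\xi$ is also a minimizer for almost all $\xi\in(0,1)$.

In this language, Lemma 3.4 of [8] says that $\lambda\|v-\bar v\|_{L^1}$ is threshold-exact. The next lemma describes all such penalties.

**Lemma 1.3.** *A penalty $P$ at $\bar v$ is threshold-exact if and only if*

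$$\int_0^1P(v_\xi)\,d\xi\le P(v)\quad\text{for all }v\in\mathcal V\cap\mathrm{BV}(0,T).\tag{1.6}$$

*In that case, for every binary control $v$, the controls $v^+=\max(v,\bar v)$ and $v^-=\min(v,\bar v)$ satisfy*

$$P(v^+)+P(v^-)\le P(v),\qquad \mathrm{TV}(v^+)+\mathrm{TV}(v^-)\le\mathrm{TV}(v)+\mathrm{TV}(\bar v).\tag{1.7}$$

*Proof.* Assume (1.6) and let $v$ minimize (1.5). The mean over $\xi$ of the objective at $v_\xi$ is at most the minimum. Hence almost every $v_\xi$ is a minimizer.

Conversely, let $P$ be threshold-exact, put $F=\beta\,\mathrm{TV}+P$, and let $F(v)<\infty$. For $l\in\mathbb N$, let $w_l$ minimize $F+\frac l2\|\cdot-v\|_{L^2}^2$ over $\mathcal V$. Comparison with $v$ gives $F(w_l)\le F(v)$ and $w_l\to v$ in $L^2$. By convexity, $w_l$ solves (1.5) with $g=l(w_l-v)$. Almost all its level sets therefore have the same objective value as $w_l$. Integrating this identity over $\xi$ and cancelling the linear term yields

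$$\int_0^1F((w_l)_\xi)\,d\xi=F(w_l)\le F(v).$$

We have $(w_l)_\xi\to v_\xi$ in $L^2$ whenever $\{v=\xi\}$ is a null set, hence for all but countably many $\xi$. Lower semicontinuity and Fatou's lemma give $\int_0^1F(v_\xi)\,d\xi\le F(v)$. Subtracting the coarea formula for $\beta\,\mathrm{TV}$ proves (1.6).

For binary $v$, the level sets of $\frac12(v+\bar v)$ are $v^+$ for $\xi<\frac12$ and $v^-$ otherwise. Thus (1.7) follows from (1.6), the coarea formula and convexity. □

We can now define the class of methods.

> **Algorithm 1** (Sequential relaxation with arbitrary penalties)
>
> **Require:** $z^0\in\Theta$ and an acceptance ratio $\eta\in[0,1)$. For $k=0,1,2,\dots$:
>
> 1. Choose a threshold-exact penalty $P_k$ at $v^k$ and any $Q_k:L^\infty(0,T;U)\to[0,\infty]$ with $Q_k(u^k)=0$.
> 2. Choose a minimizer $\hat z^k=(\hat u^k,\hat v^k)$ of $M_k(z)=J_k(z)+P_k(v)+Q_k(u)$ over $\Theta$. If none exists, keep $z^{k+1}=z^k$ and skip step 3.
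> 3. Put $act_k=H(z^k)-H(\hat z^k)$ and $pred_k=H(z^k)-J_k(\hat z^k)$. Set $z^{k+1}=\hat z^k$ if $act_k>0$ and $act_k\ge\eta\,pred_k$, and $z^{k+1}=z^k$ otherwise.

Suppose $(\tilde u,\tilde v)$ minimizes $M_k$ with $v$ relaxed to $\mathcal V$. Then $(\tilde u,\tilde v_\xi)$ is a valid choice in step 2 for almost all $\xi$. By lower semicontinuity along $\xi'\downarrow\xi$, this holds for all $\xi\in(0,1)$. The algorithm of [8] is therefore the case in which $P_k=\lambda_k\|v-v^k\|_{L^1}$ and $Q_k$ is the $\{0,\infty\}$-valued indicator of an $L^2$ ball around $u^k$. Since $M_k(\hat z^k)\le M_k(z^k)$, we always have

$$pred_k\ge P_k(\hat v^k)+Q_k(\hat u^k).\tag{1.8}$$

A choice in step 1 is *majorizing* if $M_k\ge H$ on $\Theta$, that is,

$$P_k(v)+Q_k(u)\ge\tfrac12\|K(uv-u^kv^k)\|^2\quad\text{for all }(u,v)\in\Theta.\tag{1.9}$$

**Definition 1.4.** A point $z^0\in\Theta$ is a *trap* if $act_0\le0$ for all choices in steps 1 and 2. It is a *majorization trap* if this holds for all majorizing choices. We denote by $\Gamma(\beta)$ the supremum of $H(z^0)-H^*$ over all data and all traps, and by $\Gamma_{\rm maj}(\beta)$ the same supremum over majorization traps.

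No instance of Algorithm 1 leaves a trap, and $\Gamma\le\Gamma_{\rm maj}$.

## 2. Weighted subproblem and upper bounds

The upper bounds come from copying a competitor on a moving window. Let $\mu\in L^\infty(0,T)$ be positive and put $m=\int\mu$. For $\tau\in[0,1)$ and $\theta\in[0,1]$, define

$$r_\tau(t)=\Big(\frac1m\int_0^t\mu-\tau\Big)\bmod1,\qquad I_{\tau,\theta}=\{t\in(0,T):r_\tau(t)<\theta\}.$$

Then $\int_{I_{\tau,\theta}}\mu=\theta m$, and $I_{\tau,\theta}$ has at most two boundary points in $(0,T)$.

**Lemma 2.1.** *Let $z\in\Theta$, and let $z^{(\tau)}$ equal $z$ on $I_{\tau,\theta}$ and $z^k$ elsewhere. Then*

$$\int_0^1J_k(z^{(\tau)})\,d\tau\le(1-\theta)H(z^k)+\theta J_k(z)+2\beta .$$

*Proof.* Each $t$ belongs to $I_{\tau,\theta}$ for a set of $\tau$ of measure $\theta$. Hence the integral term in (1.4) averages with the weights $1-\theta$ and $\theta$. A jump of $v^{(\tau)}$ is a jump of $v$ inside the window, a jump of $v^k$ outside it, or a boundary point of the window. So the mean of $\mathrm{TV}(v^{(\tau)})$ is at most $(1-\theta)\mathrm{TV}(v^k)+\theta\,\mathrm{TV}(v)+2$. □

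We now take $\mu=\sigma$ and define

$$\lambda_\tau=\frac{A\,\sigma\, r_\tau}{1-\eta},\qquad P_k(v)=\int\lambda_\tau|v-v^k|,\qquad Q_k(u)=\frac1{u_b}\int\lambda_\tau v^k|u-u^k|.\tag{2.1}$$

The penalty $P_k$ is affine on $\mathcal V$ and hence threshold-exact. The control $u$ can be eliminated pointwise. Indeed, put

$$g(t)=\min_{s\in U}\Big\{G_k(t,s)+\lambda_\tau(t)v^k(t)\frac{|s-u^k(t)|}{u_b}\Big\}+\lambda_\tau(t)\big(1-2v^k(t)\big).$$

The convex problem $\min_{\mathcal V}\int gv+\beta\,\mathrm{TV}(v)$ has a solution by compactness in BV, and thresholding it gives $\hat v^k$. We let $\hat u^k$ be a measurable minimizer in the definition of $g$ where $\hat v^k=1$, and $u^k$ elsewhere. This solves step 2. Its optimal value $\Phi_k(\tau)$ is continuous in $\tau$, because $\tau\mapsto\lambda_\tau$ is continuous in $L^1$.

**Theorem 2.2.** *Let $B=A^2/(1-\eta)$. The choice (2.1) is majorizing. If it is used with shifts $\tau_k$ satisfying $\Phi_k(\tau_k)\le\int_0^1\Phi_k\,d\tau$, then for all data, all $z^0\in\Theta$ and all $k\ge1$,*

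$$H(z^k)-H^*\le2\sqrt{B\beta}+\frac{2B}{k+3}.\tag{2.2}$$

*For independent, uniformly distributed shifts and measurably selected minimizers, (2.2) holds in expectation. Moreover, $\Gamma_{\rm maj}(\beta)\le2A\sqrt\beta$ for every $\beta>0$.*

*Proof.* The function $r_\tau$ is uniformly distributed under $A^{-1}\sigma\,dt$, so

$$\int_{I_{\tau,\theta}}\lambda_\tau=\tfrac12B\theta^2.\tag{2.3}$$

Given $z\in\Theta$, put $f=|uv-u^kv^k|/u_b\in[0,1]$ and $\theta=A^{-1}\int\sigma f$. Integrating the pointwise inequality $\sigma(r_\tau-\theta)(f-\chi_{I_{\tau,\theta}})\ge0$ gives $\int\lambda_\tau f\ge\frac12B\theta^2$. Since $f\le|v-v^k|+v^k|u-u^k|/u_b$, we obtain

$$(1-\eta)\big(P_k(v)+Q_k(u)\big)\ge\tfrac12A^2\theta^2\ge\tfrac12\|K(uv-u^kv^k)\|^2.$$

This proves (1.9). Together with (1.4) and (1.8), it also gives $act_k\ge\eta\,pred_k\ge0$. A step is thus rejected only if $act_k=0$, and in every case $H(z^{k+1})=H(\hat z^k)\le\Phi_k(\tau_k)$.

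Now let $z\in\Theta$ and $\theta\in[0,1]$ be arbitrary. Without changing $H(z)$, we may assume $u=u^k$ on $\{v=0\}$. Then $|v-v^k|+v^k|u-u^k|/u_b\le1$. By (2.3), the penalties at $z^{(\tau)}$ add up to at most $\frac12B\theta^2$. Let $e_k$ be $H(z^k)-H^*$, or its expectation in the random case. Applying Lemma 2.1, using $J_k\le H$ and taking the infimum over $z$, we get

$$e_{k+1}\le(1-\theta)e_k+2\beta+\tfrac12B\theta^2 .$$

For $\theta=1$ we have $z^{(\tau)}=z$, so the term $2\beta$ can be dropped. Hence $e_k\le B/2$ for $k\ge1$, and we may take $\theta=e_k/B$. The nonincreasing sequence $x_k=e_k-2\sqrt{B\beta}$ then satisfies, as long as it is positive,

$$x_{k+1}\le x_k-\frac{e_k^2-4B\beta}{2B}\le x_k-\frac{x_k^2}{2B},\qquad\text{so}\qquad\frac1{x_{k+1}}\ge\frac1{x_k}+\frac1{2B}.$$

With $x_1\le B/2$ this proves (2.2). For the last assertion, start at a majorization trap, take $\eta=0$ and let $k\to\infty$. □

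For pure on/off control, dropping majorization lowers the constant.

**Theorem 2.3.** *If $U=\{u_b\}$, then $\limsup_{\beta\to0}\Gamma(\beta)/\sqrt\beta\le A+D$.*

*Proof.* We omit $u$ from the notation. Let $v^0$ be a trap, let $v$ be a binary control, and form $v^\pm$ with $\bar v=v^0$. The set

$$\{v^0+s_1(v^+-v^0)+s_2(v^--v^0):s_1,s_2\in[0,1]\}$$

is convex and compact and contains the level sets of its elements. By Lemma 1.3, its indicator is a threshold-exact penalty. Its binary elements are $v^0,v^+,v^-$ and $v$. If $H(v)<H(v^0)$, then $v$ cannot minimize $J_0$ among them, although $J_0(v)<J_0(v^0)$. Therefore

$$H(v)<H(v^0)\ \Longrightarrow\ \min\{J_0(v^+),J_0(v^-)\}<J_0(v)<J_0(v^0).\tag{2.4}$$

In particular, no control comparable with $v^0$ has a smaller cost than $v^0$.

Let $v'$ be comparable with $v^0$, and put $E=\{v'\ne v^0\}$ and $m'=\int_E\sigma$. We claim that

$$H(v^0)-J_0(v')\le2\sqrt\beta\,m'.\tag{2.5}$$

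For $m'\le2\sqrt\beta$ this follows from $H(v^0)\le H(v')\le J_0(v')+\frac12m'^2$. Otherwise we apply Lemma 2.1 to $v'$ with $\mu=\sigma(\chi_E+\varepsilon)$, $\varepsilon>0$. The controls $v^{(\tau)}$ are comparable with $v^0$, so

$$H(v^0)\le H(v^{(\tau)})\le J_0(v^{(\tau)})+\tfrac12\theta^2(m'+\varepsilon A)^2.$$

Averaging and letting $\varepsilon\to0$ gives $\theta(H(v^0)-J_0(v'))\le2\beta+\frac12\theta^2m'^2$. The choice $\theta=2\sqrt\beta/m'$ proves (2.5).

Finally, let $H(v)<H(v^0)$, $d=v-v^0$ and $m^\pm=\int\sigma|v^\pm-v^0|$. For every $\psi\in L^2(\Omega)$,

$$2\max(m^+,m^-)=\int\sigma|d|+\Big|\int\sigma d\Big|\le A+\|\sigma-(\psi,b)\|_{L^1}+\|\psi\|\,\|Kd\|.$$

By (1.4), (2.4), (2.5) and Young's inequality,

$$\begin{aligned}H(v^0)-H(v)&\le2\sqrt\beta\max(m^+,m^-)-\tfrac12u_b^2\|Kd\|^2\\&\le\sqrt\beta\,\big(A+\|\sigma-(\psi,b)\|_{L^1}\big)+\frac{\beta\|\psi\|^2}{2u_b^2}.\end{aligned}$$

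The last expression depends neither on the data nor on the trap, so it bounds $\Gamma(\beta)$. We divide by $\sqrt\beta$, let $\beta\to0$ and take the infimum over $\psi$. □

## 3. Lower bounds for sequential relaxation

We construct a pulse train whose complement has almost the same final state. The data will make the complement cheaper, while no change in one direction alone pays off.

Fix $f$ with $Kf=0$ and $\|f\|_{L^\infty}<1$. Put $q=\frac12(1+f)$ and $N=\lceil\beta^{-1/3}\rceil$, and divide $(0,T)$ into $N$ equal intervals. Split each interval into an *on-cell*, whose length is the integral of $q$ over the interval, followed by an *off-cell*. All cells have lengths of order $\beta^{1/3}$. Let $v^0$ be the characteristic function of the on-cells, and set

$$z^0=(u_b,v^0),\qquad z^\dagger=(u_b,1-v^0).$$

By construction, $|\int_t^T(v^0-q)|\le T/N$ for all $t$. Hence $v^0\to q$ weakly-$*$ in $L^\infty$ as $\beta\to0$. Since $2v^0-1=2(v^0-q)+f$, Lemma 1.1 and $\mathrm{TV}(v^0)=2N-1$ give

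$$\|K(2v^0-1)\|^2+\beta\,\mathrm{TV}(v^0)=O(\beta^{2/3}),\tag{3.1}$$

uniformly in $f$.

For a cell $L$ with midpoint $t_L$, put $\psi_L=b(t_L)/\|b(t_L)\|$, and define $\tilde\sigma(t)=u_b(b(t),\psi_L)>0$ on $L$. The function $b$ is continuous on $[0,T]$, so $\tilde\sigma\to\sigma$ uniformly. We call $\int_I\tilde\sigma$ the *mass* of an interval $I$, and take $\beta$ so small that every cell has mass greater than $2\sqrt\beta$. The *core* of a cell is what remains after removing mass $\sqrt\beta$ from each end. With $\gamma=2\sqrt\beta\,(1-1/N)$, let $h=\gamma\tilde\sigma$ on the cores and $h=0$ elsewhere. Since $N\sqrt\beta\to0$,

$$\int hv^0=\Big(A+\int\sigma f+o(1)\Big)\sqrt\beta,\qquad\int h=(2A+o(1))\sqrt\beta.\tag{3.2}$$

**Lemma 3.1.** *Let $v\ne v^0$ be comparable with $v^0$, and let $E=\{v\ne v^0\}$. Then*

$$\tfrac12u_b^2\|K\chi_E\|^2+\beta\big(\mathrm{TV}(v)-\mathrm{TV}(v^0)\big)>\int_Eh.$$

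*Proof.* Up to a null set, $E$ is a finite union of intervals $I$ with disjoint closures, each contained in one cell. Let $\delta_I>0$ be the mass of $I$, and let $n_I\in\{0,1,2\}$ count the endpoints that $I$ shares with its cell. A shared endpoint removes at most one jump, and every other endpoint creates one. Thus

$$\mathrm{TV}(v)-\mathrm{TV}(v^0)\ge\sum_I(2-2n_I).\tag{3.3}$$

Testing with $\psi_L$ gives $u_b\|K\chi_I\|\ge\delta_I$ for $I\subset L$. Hence $u_b^2\|K\chi_E\|^2\ge\sum_I\delta_I^2$ by (1.2). We also have $\int_Ih\le\gamma\max(\delta_I-n_I\sqrt\beta,0)$. It therefore suffices to show that

$$\tfrac12\delta_I^2+2\beta(1-n_I)-\gamma\max(\delta_I-n_I\sqrt\beta,0)>0 .$$

If $\delta_I>n_I\sqrt\beta$, the left-hand side is strictly larger than $\frac12(\delta_I-2\sqrt\beta)^2$, because $\gamma<2\sqrt\beta$. Otherwise $n_I=1$, since whole cells have mass greater than $2\sqrt\beta$. The left-hand side then equals $\frac12\delta_I^2$. □

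The next lemma realizes any prescribed linearization. It applies to every starting point with $u^0\equiv u_b$.

**Lemma 3.2.** *For every $g\in L^\infty(0,T)$ there are data such that $G_0(t,s)\ge G_0(t,u_b)=g(t)$ for all $s\in U$. Consequently, all $z\in\Theta$ satisfy*

$$J_0(z)-H(z^0)\ge\int g(v-v^0)+\beta\big(\mathrm{TV}(v)-\mathrm{TV}(v^0)\big),\tag{3.4}$$

*with equality if $u\equiv u_b$. If $g\ge0$, one may take $y_d=y^0(T)$ and $u_{\rm ref}=u_b+\sqrt{2g/\alpha}$, and then*

$$H(z^0)=\int gv^0+\beta\,\mathrm{TV}(v^0),\qquad H(z)\ge\int v\Big(g+\frac\alpha2(u_b-u)^2\Big).\tag{3.5}$$

*Proof.* Put $\zeta=\|\min(g,0)\|_{L^\infty}/(u_b\kappa)$ and $y_d=y^0(T)+\zeta\, b(T)$. Lemma 1.1 gives $p_0\le-\zeta\kappa$, so $g-u_bp_0\ge0$. Set $u_{\rm ref}=u_b+\sqrt{2(g-u_bp_0)/\alpha}$. Then $G_0(t,u_b)=g(t)$, and both summands of $G_0(t,\cdot)$ are nonincreasing on $[0,u_b]$. If $g\ge0$, then $\zeta=0$, and (3.5) follows from (1.1a). □

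We now prove the main result.

**Theorem 3.3.** *Let $A$ and $D$ be given by (1.3).*

a) *There is a constant $C$ such that, for every $\varepsilon>0$ and all sufficiently small $\beta$, there are data and a trap $z^0$ with*
$$H(z^0)\ge(A+D-\varepsilon)\sqrt\beta,\qquad H^*\le C\beta^{2/3}.$$

b) *We have*
$$A+D\le\liminf_{\beta\to0}\frac{\Gamma(\beta)}{\sqrt\beta}\le\limsup_{\beta\to0}\frac{\Gamma(\beta)}{\sqrt\beta}\le2A.$$
*If $U=\{u_b\}$, the limit exists and equals $A+D$.*

c) *For every $U$ as in Section 1, $\lim_{\beta\to0}\Gamma_{\rm maj}(\beta)/\sqrt\beta=2A$.*

*Proof.* a) Choose $f$ in the construction with $\int\sigma f>D-\varepsilon$. Apply Lemma 3.2 with $g=h$ on the on-cells and $g=3\beta/|L|$ on each off-cell $L$. The bound for $H(z^0)$ follows from (3.2) and (3.5). By (3.1),

$$H^*\le H(z^\dagger)=\tfrac12u_b^2\|K(2v^0-1)\|^2+3\beta N+\beta\,\mathrm{TV}(v^0)\le C\beta^{2/3}.$$

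Let $\hat z=(\hat u,\hat v)$ result from any choices in steps 1 and 2. Put $v^+=\max(\hat v,v^0)$ and $v^-=\min(\hat v,v^0)$. We first show that $\hat v\le v^0$. By (1.7), $P_0(v^-)\le P_0(\hat v)$. Minimality of $\hat z$, the identity $\hat v-v^-=v^+-v^0$ and the second inequality in (1.7) give

$$0\ge J_0(\hat u,\hat v)-J_0(\hat u,v^-)\ge\int g(v^+-v^0)+\beta\big(\mathrm{TV}(v^+)-\mathrm{TV}(v^0)\big).\tag{3.6}$$

By (3.3), the right-hand side is at least $\sum_I\big(\int_Ig+\beta(2-2n_I)\big)$, where $I$ runs through the components of $\{v^+\ne v^0\}$. Every summand is positive, because $g>0$ on the off-cells and $\int_Ig=3\beta$ when $n_I=2$. Hence there are no such components, and $\hat v\le v^0$.

With $E=\{\hat v\ne v^0\}$ we now have $u_bv^0-\hat u\hat v\ge u_b\chi_E$. From (1.2), (1.4), (3.4) and Lemma 3.1 we conclude

$$H(\hat z)-H(z^0)\ge\tfrac12u_b^2\|K\chi_E\|^2-\int_Eh+\beta\big(\mathrm{TV}(\hat v)-\mathrm{TV}(v^0)\big)\ge0.$$

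Thus $z^0$ is a trap.

b) Combine a) with Theorems 2.2 and 2.3.

c) Take $f=0$ and apply Lemma 3.2 with $g=(2v^0-1)h$. By (3.1), (3.2) and the equality case of (3.4),

$$H(z^0)-H(z^\dagger)=\int h-\tfrac12u_b^2\|K(2v^0-1)\|^2=(2A+o(1))\sqrt\beta.$$

Consider a majorizing choice and any $z\in\Theta$ with $v\ne v^0$. Form $v^\pm$ with $\bar v=v^0$, and put $E^\pm=\{v^\pm\ne v^0\}$. Evaluating (1.9) at $(u^0,v^\pm)$ gives $P_0(v^\pm)\ge\frac12u_b^2\|K\chi_{E^\pm}\|^2$. Hence (1.7), (3.4) and Lemma 3.1 yield

$$M_0(z)-M_0(z^0)\ge\sum_\pm\Big(\tfrac12u_b^2\|K\chi_{E^\pm}\|^2+\beta\big(\mathrm{TV}(v^\pm)-\mathrm{TV}(v^0)\big)-\int_{E^\pm}h\Big)>0.$$

Every minimizer $\hat z$ therefore has $\hat v=v^0$, and then $H(\hat z)\ge J_0(\hat z)\ge H(z^0)$ by (3.4). So $z^0$ is a majorization trap. The matching upper bound is in Theorem 2.2. □

**Remark 3.4.** In a), the ratio $H(z^0)/H^*$ grows at least like $\beta^{-1/6}$. This happens although $z^0$ reaches the target exactly and $\|u_{\rm ref}-u_b\|_{L^\infty}=O(\beta^{1/4})$. From threshold-exactness, the proof uses only $P_0(\min(v,v^0))\le P_0(v)$. The indicator of an $L^1$ ball around $v^0$ satisfies this inequality too, also when changes are confined to a patch. For $U=\{u_b\}$, the same points therefore trap the trust-region methods of [2, 3, 5] with exactly solved subproblems.

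The second term in (2.2) is also necessary for majorizing methods.

**Theorem 3.5.** *Let $\eta\in(0,1)$. There are $c,\beta_0>0$ with the following property. For all $\beta\le\beta_0$ and $k\ge1$ there are data and a starting point such that every run of Algorithm 1 with majorizing choices satisfies*

$$H(z^k)-H^*\ge c\Big(\sqrt\beta+\frac1k\Big).$$

*Proof.* Fix $c_0>0$ so small that

$$2u_b\sqrt{\frac{2c_0T}{\kappa\eta}}+\frac{2c_0T}\alpha\le\frac{u_b^2T}4,\tag{3.7}$$

and put $\ell=c_0/k$. If $\ell\le\sqrt\beta$, the assertion follows from Theorem 3.3 a).

Otherwise we use the construction with $f=0$ and apply Lemma 3.2 with $g=\ell v^0$. Since $\int v^0=T/2$ and $\ell>\sqrt\beta$, (3.1) and (3.5) give

$$H(z^0)\le\ell T,\qquad H^*\le H(z^\dagger)\le\ell T/8$$

for $\beta\le\beta_0$, with $\beta_0$ independent of $k$.

For $j<k$, let $E_j=\{v^j=1,\ v^{j+1}=0\}$. This set is empty unless step $j$ is accepted. For an accepted step, (1.2), (1.9), (1.7) and (1.8) give, in this order,

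$$\frac\kappa2\Big(\int_{E_j}u^j\Big)^2\le\tfrac12\|K(u^j\chi_{E_j})\|^2\le P_j\big(\min(v^{j+1},v^j)\big)\le P_j(v^{j+1})\le pred_j\le\frac{act_j}\eta.$$

The accepted reductions add up to at most $\ell T$. By the Cauchy–Schwarz inequality,

$$\sum_{j<k}\int_{E_j}u^j\le\sqrt{\frac{2c_0T}{\kappa\eta}}.$$

Moreover, (3.5) and $H(z^j)\le\ell T$ imply $\sum_{j<k}\int_{E_j}(u_b-u^j)^2\le2c_0T/\alpha$. Since $u_b^2\le2u_bu^j+(u_b-u^j)^2$, condition (3.7) yields $\sum_{j<k}|E_j|\le T/4$.

Hence $v^k=v^0=1$ on a set of measure at least $T/4$. By (3.5), $H(z^k)\ge\ell T/4$, so

$$H(z^k)-H^*\ge\frac{\ell T}8\ge\frac T{16}\Big(\sqrt\beta+\frac{c_0}k\Big).\qquad\square$$

The constant weight of [8] does not reach the order $\sqrt\beta$, whatever the rules for its parameters.

**Example 3.6.** Let $z^0=(u_b,\chi_{(0,T/2)})$ and $\ell=\kappa u_b^2T/8$. Apply Lemma 3.2 with $g\equiv\ell$. The reference control is then constant, and the data do not depend on $\beta$. Let $\beta<\ell T/2$, let $P_0=\lambda\|v-v^0\|_{L^1}$ with $\lambda\ge0$, and let $Q_0$ be arbitrary.

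Inequality (3.6) holds as before. Its right-hand side is positive unless $v^+=v^0$: either $\mathrm{TV}(v^+)\ge1$, or $v^+\equiv1$ and it equals $\ell T/2-\beta$. So every trial point has $\hat v\le v^0$.

Suppose that $\delta=\int(v^0-\hat v)$ lies in $(0,T/2)$. Then $\mathrm{TV}(\hat v)\ge1$, and (3.4) gives

$$M_0(\hat z)-M_0(z^0)\ge(\lambda-\ell)\delta,\qquad M_0(u^0,0)-M_0(z^0)=(\lambda-\ell)\frac T2-\beta.$$

Thus $\hat z$ is worse than $z^0$ if $\lambda>\ell$, and worse than $(u^0,0)$ if $\lambda\le\ell$. Both contradict minimality, so $\hat v\in\{0,v^0\}$.

If $\hat v=v^0$, there is no descent by (3.4). If $\hat v=0$, then (1.2) gives

$$H(\hat z)\ge\frac{\kappa u_b^2T^2}8=\ell T>\frac{\ell T}2+\beta=H(z^0).$$

The algorithm of [8] therefore never leaves $z^0$.

However, moving the switching time to $T/2-\delta$ changes $H$ by at most $-\ell\delta+\frac12u_b^2|\omega|\delta^2$. So $z^0$ is not stationary with respect to its switching time. The choice $\delta=\ell/(u_b^2|\omega|)\le T/8$ shows that

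$$H(z^0)-H^*\ge\frac{\ell^2}{2u_b^2|\omega|},$$

independently of $\beta$.

## 4. Conclusion and outlook

The sequential relaxation method of [8] can be improved, up to a definite limit. With a constant weight, it may stop at a nonstationary point whose error does not vanish with $\beta$. The weight (2.1) keeps thresholding exact and gives a global error $O(\sqrt\beta+1/k)$, uniformly in the data and the starting point. No other threshold-exact penalty improves the worst-case order $\sqrt\beta$. A method with a better guarantee must leave the framework of Algorithm 1, for example by accepting ascent steps, using fractional iterates or giving up thresholding.

The instances in Theorems 3.3 and 3.5 depend on $\beta$, in the latter also on $k$, and they use oscillating reference controls. We have not determined the size of the barrier for fixed smooth data. The exact constant for $\Gamma$ also remains open when $U$ has more than one element, although Theorem 3.3 locates it within a factor of two.
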